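# The Memory Requirement of Minimum-Cost Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor of $\log\log n$, the memory needed to solve the minimum-cost submodular flow problem in polynomial time. The network has $n$ vertices and $m\le n^{O(1)}$ arcs, and the submodular function is defined on all subsets and given by an oracle. All data are integers of $O(n\log n)$ bits, the input is read-only and the output is write-only. Our main result is a time-memory trade-off: for $n\le T\le 2^{n^{1/5}}$, a randomized algorithm that finds the optimal cost with $T$ oracle calls needs $\Omega(n\log n/\log\log T)$ bits. This holds even when the graph is a forest and the dependence function and exchange capacities are available as oracles. In particular, $O(n)$ bits force $2^{n^{\Omega(1)}}$ calls. Conversely, we give a deterministic strongly polynomial cost scaling algorithm that uses only function values and $O(n\log n)$ bits.

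## 1. Introduction

In this paper we ask how much an efficient algorithm for the submodular flow problem of J. Edmonds and R. Giles [7] has to remember. The push/relabel framework of S. Fujishige and X. Zhang [13] keeps only a flow, a base and a potential, but it leaves the dependence function and the exchange capacities to oracles. We show that the flow, the base and both oracles can be dispensed with, and that a memory of nearly $\log n$ bits per vertex cannot.

More precisely, let $U$ bound the absolute values of the integer data.

- For $n\le T\le 2^{n^{1/5}}$, an algorithm making $T$ calls needs $\Omega(n\log n/\log\log T)$ bits, even with the oracles of [13] (Theorem 5.3). The hard instances have $\log U=O(\log n\log T)$.
- If the submodular function can be evaluated on every subset, then $O(n\log(n+m)+\log U)$ bits of work space suffice for strongly polynomial time (Theorem 7.4).

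The lower bound uses both costs and capacities. We do not prove it for 0-1 flows or for submodular function minimization. The running time in the upper bound is a polynomial of high degree.

Earlier work on submodular flows concerns running time (see [9, 12, 17]). The polynomial algorithms known to us that use function values alone store quadratic-size objects, already for minimizing a submodular function. These are matrices [5, 8, 17], lists of linear orders [14], or implication graphs [16]. For ordinary minimum-cost flows, a streaming algorithm with $\tilde O(n^{1.5})$ space and few passes is given in [2]. Trade-offs between memory and oracle calls are known for general convex problems [1, 19, 20, 24]. We know of no earlier superlinear memory bound for submodular flows.

Our lower bound borrows three ideas. Revealing part of a submodular function only at a secret set appears in [3]. Reading a pebbling off the run of an oracle algorithm follows [6]. Lemma 5.1 adapts the recursive pebbling arguments of [22, 18]. The main new ingredient is a network whose optimal potential carries out an adaptive oracle computation, with $\Theta(\log n)$ secret bits per vertex, and which hides these bits from exchange capacity queries.

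## 2. Definitions and Preliminaries

Logarithms are to base 2. We write $[\,\cdot\,]$ for the 0-1 value of a statement and $\chi_X$ for the characteristic vector of $X$. Let $|V|=n\ge2$, and let $f:2^V\to\mathbf R$ be submodular with $f(\emptyset)=0$. Define

$$\mathrm B(f)=\{z\in\mathbf R^V\mid z(V)=f(V),\ \forall X\subseteq V: z(X)\le f(X)\},\qquad \hat f(p)=\max_{z\in \mathrm B(f)}p\cdot z .$$

The *greedy vector* $g$ of a linear order of $V$ is given by $g(v)=f(X\cup\{v\})-f(X)$, where $X$ is the set of elements preceding $v$.

**Lemma 2.1** (see [11]):

(i) *The greedy vector $g$ of any order along which $p$ is nonincreasing is a base with $p\cdot g=\hat f(p)$. Hence it is a subgradient of the convex function $\hat f$ at $p$.*

(ii) *For $p\in[0,1]^V$ we have $\hat f(p)=\int_0^1f(\{p>\theta\})\,d\theta$. If $f(V)=0$, this holds for all $p$ with the integral taken over $\mathbf R$.*

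(iii) *Let $\emptyset=P_0\subset\dots\subset P_k=V$ be the sets $\{p>\theta\}$. The bases maximizing $p\cdot z$ form $\mathrm B(f^p)$, where $f^p$ is the submodular function*

$$f^p(X)=\sum_{i=1}^k\bigl(f((X\cap P_i)\cup P_{i-1})-f(P_{i-1})\bigr).\qquad\square$$

**Lemma 2.2** (M. X. Goemans; see [23]): *Let $\gamma\in\mathbf R^m$ and $y_1,\dots,y_k\in\{0,\pm1\}^m$. If $0<y_{i+1}\cdot\gamma\le\frac12\,y_i\cdot\gamma$ for all $i<k$, then $k=O(m\log(m+1))$.* □

The *minimization oracle* receives $z\in\mathbf R^V$ and sets $X_0\subseteq X_1\subseteq V$. It returns the minimum value and the smallest minimizer of $f(X)-z(X)$ over $X_0\subseteq X\subseteq X_1$. One call gives a value of $f$. For a base $z$, one call also gives the dependence set $\mathrm{dep}(z,v)$ (take $X_0=\{v\}$, $X_1=V$) or the exchange capacity $\tilde c(z,v,u)$ (take $X_0=\{v\}$, $X_1=V-\{u\}$).

We use a generous model for the lower bound and a strict one for the upper bound.

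**Definition 2.3:** An *$(S,T)$-algorithm* makes at most $T$ calls of the minimization oracle and keeps a state of $S$ bits between calls. A query is an arbitrary function of the state. The next state is an arbitrary function of the state and the answer, and the output is a function of the last state. These functions may also depend on the graph, its capacities and costs, the number of calls made so far, and an unlimited read-only random string.

**Definition 2.4:** A deterministic procedure with read-only input and write-only output is *compact* if

(a) it performs a number of elementary steps, arithmetic operations, comparisons and evaluations of $f$ that is polynomial in $n$ and $m$, and

(b) it stores $O(n\log(n+m))$ bits and $O(1)$ rationals of $O(\log(nmU))$ bits each.

Calls of compact procedures nested to a constant depth give a compact procedure.

## 3. The Submodular Flow Problem and Its Dual

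Let $(V,A)$ be a directed graph with $m\ge1$ arcs, capacities $\underline c\le\bar c$ and costs $\gamma$, and let $f(V)=0$. Capacities, costs and values of $f$ are integers of absolute value at most $U$. An arc $a$ has tail $\partial^+a$ and head $\partial^-a$. The arcs leaving and entering $X$ form $\Delta^+X$ and $\Delta^-X$, and $\partial\varphi(v)$ is the net outflow of $\varphi$ at $v$. The problem is

$$(\mathrm P)\qquad\text{Minimize }\ \gamma\cdot\varphi\quad\text{subject to }\ \underline c\le\varphi\le\bar c,\quad\partial\varphi\in\mathrm B(f).$$

**Theorem 3.1** ([10]): *Problem* (P) *is feasible if and only if the submodular function $f(X)-\underline c(\Delta^+X)+\bar c(\Delta^-X)$ is nonnegative.* □

For a *potential* $p\in\mathbf R^V$ put $\gamma_p(a)=\gamma(a)+p(\partial^+a)-p(\partial^-a)$ and

$$G(p)=\hat f(p)+\sum_{a\in A}\max\{-\underline c(a)\gamma_p(a),\,-\bar c(a)\gamma_p(a)\}.\tag{3.1}$$

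Linear programming duality gives the following (see [11, 13]).

**Theorem 3.2:** *Problem* (P) *is feasible if and only if $G$ has a minimizer $p$. In that case the optimal cost is $-G(p)$. A feasible $\varphi$ is optimal if and only if $\partial\varphi\in\mathrm B(f^p)$, $\varphi(a)=\underline c(a)$ whenever $\gamma_p(a)>0$, and $\varphi(a)=\bar c(a)$ whenever $\gamma_p(a)<0$.* □

The function $G$ is convex and is unchanged when a constant is added to $p$. It is also submodular: $G(p)+G(q)\ge G(p\vee q)+G(p\wedge q)$. For $\hat f$ this follows from Lemma 2.1(ii), and each other term of (3.1) is a convex function of a difference of two coordinates. The next lemma is a standard kind of inequality for such L-convex functions [21].

**Lemma 3.3:** *Let $\delta>0$. If $q-p\ge\theta+\delta$ on $X$ and $q-p\le\theta$ on $V-X$, then*

$$G(p+\delta\chi_X)+G(q-\delta\chi_X)\le G(p)+G(q).$$

**Proof:** Put $\psi(r)=G(r+\delta\chi_X)-G(r)=G(r-\delta\chi_{V-X})-G(r)$. By submodularity, the first expression is nonincreasing in the coordinates outside $X$, and the second is nondecreasing in those inside $X$. Hence $\psi(p)\le\psi(q-\delta\chi_X-\theta\chi_V)=\psi(q-\delta\chi_X)$. □

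## 4. A Family of Hard Networks

For each power of two $s$ we define a *relay of size $s$*. It is an acyclic graph with an entrance and an exit. We call its nodes *stations* and its weighted edges *links*.

- A relay of size 1 is a single link of weight 1 from the entrance to the exit.
- A relay of size $s\ge2$ with entrance $i$ and exit $j$ contains two relays of size $s/2$ in series, $R'$ from $i$ to $i'$ and $R''$ from $i'$ to $i''$. It has three further links $(i,i')$, $(i,i'')$ and $(i'',j)$, each of weight $s$.

Fix a relay of size $s$. Its total weight is $W=s(3\log s+1)$. Number its stations $0,\dots,K$, where $K=2s-1$, so that every link goes to a higher number. The entrance is $0$ and the exit is $K$.

Let $q$ be a positive integer and $L$ a positive multiple of 5. A *lock* is a pair $(i,x)$ with $0\le i\le K$ and $1\le x\le L$. For each link $(i,j)$ of weight $\sigma$ and each $x\in\{1,\dots,L\}$, create $q\sigma$ *packets* with *source* $(i,x)$ and *target* $j$. Each packet consists of $L+1$ *tokens*, which inherit its source and target.

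The secret consists of a bijection $\pi$ from each packet onto $\{0,\dots,L\}$, together with bits $\zeta_1,\dots,\zeta_L$. These are all chosen uniformly and independently. Anything that does not depend on the secret is called *public*.

Each token gives two vertices, a *sender* $w$ and a *receiver* $w'$, and we write $\pi(w)$ for its value. There are also *anchors* $r_{j,y}$ $(1\le j\le K,\ 0\le y\le L)$ and a root $r$. Isolated vertices, on which $f$ will not depend, bring the total to $n$.

Let $O_i$ be the set of senders whose source is at station $i$, and let $C_i$ be the set of receivers with target $i$. Thus $C_0=O_K=\emptyset$. The *key* of a lock $(i,x)$ is

$$Q_{i,x}=\{w'\in C_i\mid\pi(w)\ge x\}.$$

Its size is public, and it is a nonempty proper subset of $C_i$ when $i\ge1$. The *content* of $(i,x)$ is the list of bijections of the packets with source $(i,x)$ if $i<K$, and is $\zeta_x$ if $i=K$. Put

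$$H_i=(L+2)^{K-i},\qquad\omega_i=(5n^3)^{K-i},\qquad\eta_i=n^2\omega_i .$$

We define $f(X)$ as the sum of the following terms.

(F1) For each station $i$, the secret term $h_i(X)$, where

$$h_i(X)=-2\omega_i\sum_{x=1}^L\,[X\cap C_i=Q_{i,x}]\sum_{\substack{w\in X\cap O_i\\ \text{with source }(i,x)}}\pi(w)\quad(i<K),$$

$$h_K(X)=\sum_{x=1}^L\zeta_x\,[X\cap C_K=Q_{K,x}].$$

(F2) For each station $i$, $3\eta_i$ times the cut function of the undirected graph that joins every two vertices of $C_i\cup O_i$ not both in $O_i$.

(F3) For each token with source $(i,x)$ and target $j$, $\omega_i$ times the cut function of the undirected star that joins $w'$ to $r_{j,0},\dots,r_{j,L}$.

(F4) For each token with source $(i,x)$, the modular term $\bigl(\omega_iL-3\eta_i(|C_i|-2|Q_{i,x}|)\bigr)[w\in X]$.

(F5) The multiple of $[r\in X]$ that makes $f(V)=0$.

Note that $|h_i|\le\eta_i$. Terms (F2)–(F5) are public. For (F5) this is because $h_i(V)=0$ for $i\ge1$ and the sum of $\pi$ over a packet is fixed.

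The graph is a public forest. For each token with source $(i,x)$ and target $j$ it has an arc $(w',w)$ of cost $(x-1)H_i+H_j$. For each anchor it has an arc $(r,r_{j,y})$ of cost $yH_j$. Every arc has capacities $-U$ and $U$, where $U=n^{O(K)}$ is a public integer exceeding all costs and exceeding $2\max|f|$ for every secret.

Informally, a sender feels a force proportional to $\pi(w)$ once the receivers at its station are correctly placed. The star (F3) acts as a spring that turns this force into a height, and the arc $(w',w)$ carries the height to a later station.

**Lemma 4.1:** *The function $f$ is submodular.*

**Proof:** Consider $f(X\cup\{u\})+f(X\cup\{v\})-f(X\cup\{u,v\})-f(X)$ for distinct $u,v\notin X$. Every public term contributes a nonnegative amount. The term $h_i$ depends only on $X\cap(C_i\cup O_i)$ and is modular once $X\cap C_i$ is fixed. It therefore contributes zero unless $uv$ is an edge of the graph (F2) of station $i$. In that case it contributes at least $-4\eta_i$, while the edge contributes $6\eta_i$. □

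**Lemma 4.2:** *The network is feasible, and its optimal cost is $\Phi(\pi)-\sum_x\zeta_x$ for some function $\Phi$ of $\pi$ alone.*

**Proof:** Put $p^*(r)=0$ and $p^*(w')=\pi(w)H_j$ for $w'\in C_j$. Extend $p^*$ so that $\gamma_{p^*}\equiv0$, ignoring the isolated vertices. Since $(L+1)H_j<H_i$ for $i<j$, a sender with source $(i,x)$ satisfies

$$(x-1)H_i<p^*(w)<xH_i.\tag{4.1}$$

We show that $p^*$ minimizes $G(p)=\hat f(p)+U\sum_a|\gamma_p(a)|$.

The head of each arc meets no other arc, and $\hat f$ is $U$-Lipschitz in each coordinate. Moving the heads so as to make $\gamma_p\equiv0$ therefore does not increase $G$. After adding a constant, we need only consider $p=p^*+\sum_w t_w\chi_{\{w,w'\}}$.

By convexity we may take the $t_w$ so small that all strict inequalities between coordinates of $p^*$ persist. An order that sorts $p$ then sorts $p^*$, so its greedy vector $g$ gives

$$G(p)-G(p^*)=\sum_w t_w\bigl(g(w)+g(w')\bigr).\tag{4.2}$$

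Consider a token with source $(i,x)$, target $j$ and $t_w\ne0$. By (4.1), the members of $C_i$ preceding $w$ are exactly those of $Q_{i,x}$. Hence (F1), (F2) and (F4) give $g(w)=\omega_i(L-2\pi(w))$.

The contribution of (F3) to $g(w')$ is $\omega_i(2\pi(w)-L+\operatorname{sign}t_w)$. The other contributions to $g(w')$ have total absolute value at most $3n\eta_j+2\eta_j\le5n^3\omega_j\le\omega_i$. So every summand of (4.2) is nonnegative.

Now Theorem 3.2 applies. The bits $\zeta_x$ occur only in $h_K$, and $\{p^*>\theta\}\cap C_K=Q_{K,x}$ exactly when $x-1\le\theta<x$. By Lemma 2.1(ii), they contribute $\sum_x\zeta_x$ to $G(p^*)$. □

**Lemma 4.3:** *Each query to the minimization oracle determines, independently of the secret, one guess $Z_{i,x}\subseteq C_i$ for each lock. The answer is a function of the query, the set of locks with $Z_{i,x}=Q_{i,x}$, and the contents of those locks.*

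**Proof:** Let $V_i$ consist of $C_i$, $O_i$ and the anchors of station $i$. Apart from (F5), $f$ is a sum of functions on the disjoint sets $V_i$. So the query splits into minimizations of $F_i+h_i$ over an interval of subsets of $V_i$, where $F_i$ is submodular and known from the query.

Call a set in this interval a *candidate* if its $F_i$-value is at most $\min F_i+2\eta_i$. Every minimizer of $F_i+h_i$ is a candidate. Suppose that candidates $X$ and $Y$ have incomparable intersections with $C_i$. Then (F2) has an edge between $X-Y$ and $Y-X$, whence

$$F_i(X)+F_i(Y)\ge F_i(X\cap Y)+F_i(X\cup Y)+6\eta_i\ge2\min F_i+6\eta_i .$$

This is impossible, so the intersections of the candidates with $C_i$ form a chain.

Let $Z_{i,x}$ be the member of this chain of size $|Q_{i,x}|$, or any fixed set if there is none. On the candidates, the $x$-th summand of $h_i$ vanishes if $Z_{i,x}\ne Q_{i,x}$. Otherwise it is determined by $Z_{i,x}$ and the content of $(i,x)$. □

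## 5. The Number of Oracle Calls

Consider a deterministic $(S,T)$-algorithm on these networks. We may assume that it makes exactly $T$ calls. List the guesses of each call in a fixed order, which gives a sequence of $T'=2sLT$ *steps*. A step *opens* its lock if its guess equals the key.

For a step $\tau$, let $t_\tau(i,x)$ be the first step $t\ge\tau$ that opens $(i,x)$, or $\infty$ if there is none. The *load* at $\tau$ of a link $(i,j)$ of weight $\sigma$ is

$$\frac{\sigma}{L^2}\,\bigl|\{(x,y)\mid t_\tau(j,y)<t_\tau(i,x)\}\bigr|.$$

It measures the information that will be used at $j$ before it can be read again at $i$. Let $\mu_R(\tau)$ be the total load of the links of a relay $R$. We write $\mu(\tau)$ for the whole relay.

For an interval $I$ of steps, let $\mathrm{cov}_i(I)$ be the fraction of the locks of station $i$ that are opened in $I$. If $I$ begins at $\tau$, the load above is at least

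$$\sigma\,\mathrm{cov}_j(I)\bigl(1-\mathrm{cov}_i(I)\bigr).\tag{5.1}$$

We first show that small loads force a long run.

**Lemma 5.1:** *Let $R$ be a relay of size $\sigma$ occurring in the construction, with entrance $i$ and exit $j$. Let $I$ be an interval beginning at $\tau$ such that $\mu_R(\tau)\le\sigma/25$ and $\mathrm{cov}_j(I)\ge1/5$. Then $I$ contains a family $\mathcal F$ of disjoint intervals $J$, each with $\mathrm{cov}_i(J)\ge2/5$, such that*

$$\sum_{J\in\mathcal F}2^{\,50\min_{t\in J}\mu_R(t)}\ge2^\sigma.\tag{5.2}$$

**Proof:** We use induction on $\sigma$. If $\sigma=1$, then (5.1) gives $\mathrm{cov}_i(I)\ge4/5$. Cut $I$ as soon as $2L/5$ distinct locks of $i$ have been opened. The two parts form the required family.

Let $\sigma\ge2$, with $R',R'',i',i''$ as in the definition of a relay. Call a step $t$ *low* if $\mu_R(t)\le\sigma/50$. An *excursion* is a maximal subinterval of $I$ with no low step.

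Suppose first that some excursion $J$ has $\mathrm{cov}_k(J)\ge1/5$ for $k=i'$ or $k=i''$. Let $J^+=J$ if $J$ begins at $\tau$, and otherwise let $J^+$ be $J$ together with the low step before it. In both cases $\mu_R\le\sigma/25$ at the first step of $J^+$. Applying (5.1) to the link $(i,k)$ of weight $\sigma$ gives $\mathrm{cov}_i(J^+)\ge4/5$. Hence $\mathrm{cov}_i(J)\ge4/5-1/L\ge2/5$. Since $J$ has no low step, $\mathcal F=\{J\}$ satisfies (5.2).

In the remaining case we have the following property for $k\in\{i',i''\}$.

$(*)$ Every interval $J\subseteq I$ with $\mathrm{cov}_k(J)\ge2/5$ has a final segment $J'$ that begins at a low step and satisfies $\mathrm{cov}_k(J')\ge1/5$.

Indeed, the longest initial segment of $J$ without a low step lies in an excursion. Note also that at a low step both $\mu_{R'}$ and $\mu_{R''}$ are at most $(\sigma/2)/25$.

By (5.1) for the link $(i'',j)$, we have $\mathrm{cov}_{i''}(I)\ge4/5$. Apply $(*)$ and then the induction hypothesis for $R''$. We obtain a family $\mathcal F''$ of intervals with $\mathrm{cov}_{i'}\ge2/5$. To each $J\in\mathcal F''$ apply $(*)$ and the induction hypothesis for $R'$, obtaining a family $\mathcal F_J$ inside $J$.

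Let $\mathcal F$ be the union of the $\mathcal F_J$. Since $R'$ and $R''$ share no link, $\mu_R\ge\mu_{R'}+\mu_{R''}$. The left-hand side of (5.2) is therefore at least

$$\sum_{J\in\mathcal F''}2^{\,50\min_{t\in J}\mu_{R''}(t)}\cdot2^{\sigma/2}\ge2^\sigma.\qquad\square$$

Next we show that load must be paid for with memory.

**Lemma 5.2:** *With probability at least $9/10$ over the secret, every step $\tau$ satisfies*

$$qL^2\mu(\tau)\log(L/3)\le2S+(2sL+1)\log(T'+1)+4.\tag{5.3}$$

**Proof:** A *hint* consists of a step $\tau$, two states, and for each lock a value $t(i,x)$. This value is either $\infty$ or a step $\ge\tau$ at which that lock is guessed. The number $M$ of hints is at most $2^{2S}(T'+1)^{2sL+1}$.

For a fixed hint, simulate the algorithm from step $\tau$ as follows. The first state supplies the remaining guesses of the call containing $\tau$, and the second is taken as the state after that call. A guess for $(i,x)$ at step $t$ is treated in one of three ways.

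- If $t<t(i,x)$, it is declared wrong.
- If $t=t(i,x)$, it is declared right and *recorded*, and the true content of $(i,x)$ is read.
- If $t>t(i,x)$, it is declared right exactly when it equals the recorded guess.

Later calls are answered by the function in Lemma 4.3, extended arbitrarily to inconsistent arguments. Call the hint *valid* if every recorded guess equals the true key.

For a packet $P$ with source $(i,x)$ and target $j$, put $Y_P=\{y\mid t(j,y)<t(i,x)\}$. Put $N=\sum_P|Y_P|$, which depends only on the hint.

Fix $\zeta$, and expose the bijections of the packets in nondecreasing order of the values $t(i,x)$ of their sources. When $P$ is exposed, the recorded guesses for the locks $(j,y)$ with $y\in Y_P$ are already determined by the earlier packets. Validity thus prescribes $k=|Y_P|$ of the sets $\{w\in P\mid\pi(w)\ge y\}$. If these prescriptions are consistent, they cut $P$ into $k+1$ nonempty blocks, so at most $(L+1-k)!$ bijections comply. The conditional probability of compliance is at most

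$$\frac{(L+1-k)!}{(L+1)!}\le\bigl((L+1)!\bigr)^{-k/(L+1)}\le(L/3)^{-k}.$$

Hence the hint is valid with probability at most $(L/3)^{-N}$. By the union bound, with probability at least $9/10$ every valid hint has $(L/3)^N\le10M$.

For any $\tau$, take the actual states before and after its call and the actual values $t_\tau(i,x)$. The simulation then reproduces the actual run, so this hint is valid. It has $N=qL^2\mu(\tau)$, and (5.3) follows. □

**Theorem 5.3:** *There is a constant $c>0$ with the following property. Let $n$ be sufficiently large and $n\le T\le2^{n^{1/5}}$. Suppose that an $(S,T)$-algorithm finds the optimal cost of* (P) *with probability at least $2/3$ on every feasible network with $n$ vertices. Then*

$$S\ge c\,\frac{n\log n}{\log\log T}.$$

*This holds even if the graph is a forest and all data have $O(\log n\log T)$ bits.*

**Proof:** Let $s$ be the power of two with $4\log T<s\le8\log T$, and put

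$$L=5\lceil n^{1/5}\rceil,\qquad q=\left\lfloor\frac{n}{3WL(L+1)}\right\rfloor.$$

We have $WL(L+1)=O(n^{3/5}\log n)$. So for large $n$ the construction uses at most $n$ vertices, and $qL^2\ge n/(5W)$. Its data have $O(s\log n)$ bits. Moreover,

$$T'=2sLT\le nT\le T^2<2^{s/2}.\tag{5.4}$$

Fix the random string so that the algorithm succeeds with probability at least $2/3$ over the secret. Suppose that $S<cn\log n/\log\log T$. By Lemma 5.2, with probability at least $9/10$ every $\tau$ satisfies

$$\mu(\tau)=O\!\left(\frac{s\log s\,(S+n^{3/5})}{n\log n}\right).$$

Since $\log s\le\log\log T+3$, this is at most $s/100$ when $c$ is small and $n$ is large.

On this event, fewer than $L/5$ locks of station $K$ are ever opened. Otherwise Lemma 5.1, applied to the whole run, would give $T'2^{s/2}\ge2^s$, contrary to (5.4).

For fixed $\pi$, Lemma 4.3 shows that the algorithm is a decision tree that reads $\zeta_x$ only when it opens $(K,x)$. At a leaf with an unread bit, its output is correct with probability at most $1/2$, by Lemma 4.2. The success probability is thus at most $1/10+1/2<2/3$, a contradiction. □

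An algorithm that writes out an optimal flow arc by arc can add up its cost with $O(\log n\log T)$ further bits. The bound therefore applies to such algorithms as well, with a smaller $c$.

## 6. A Compact Replacement for the Oracles

We now turn to the upper bound. In this section we minimize a submodular function by subgradient steps and contractions of pairs. Both tools are familiar in this setting [4, 5, 14]. We combine them so that no implication graph or convex combination of bases is stored.

Let $F$ be submodular on the subsets of a set $E$, where $1\le k=|E|\le n$. Call $e(X)=F(X)-\min F$ the *excess* of $X$. Add two dummy elements: $\top$, regarded as lying in every set, and $\bot$, regarded as lying in none.

A *pair* consists of two distinct elements of $E\cup\{\top,\bot\}$, not both dummies. A set *separates* a pair if it contains exactly one of its elements. Let $\kappa$ be the least number such that every pair is separated by a set of excess at most $\kappa$. The procedures below do not know $\kappa$.

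**Lemma 6.1:** *There is a linear order of $E$ all of whose initial segments, including $\emptyset$ and $E$, have excess at most $(k+1)\kappa$.*

**Proof:** By successively refining a partition of the $k+2$ elements, choose at most $k+1$ sets $X_1,X_2,\dots$ of excess at most $\kappa$ that separate all pairs. Sort the elements by lexicographically decreasing membership vectors. Then $\top$ is first and $\bot$ is last.

Let $u\ne\bot$, and let $j$ be the last index with $u\in X_j$. The initial segment ending at $u$ is obtained from $X_j$ as follows: for $i=j-1,\dots,1$, intersect with $X_i$ if $u\in X_i$, and take the union with $X_i$ otherwise. Since $e$ is nonnegative and submodular, each operation adds at most $\kappa$ to the excess. □

Put $\rho=1/(8(k+1)^2)$. For $p\in[0,1]^E$ set $p(\top)=1$ and $p(\bot)=0$.

**Procedure Probe$(u,v)$**

**Output:** The best set containing $u$ and not $v$ that is met in Step 1, if there is one.

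**Step 0:** Put $p\leftarrow0$. Repeat Steps 1 and 2 a total of $2k^2/\rho^2+1$ times.

**Step 1:** Sort $E$ by nonincreasing $p$ and evaluate $F$ on all initial segments. If $p(u)-p(v)<1/2$, let $g$ be the restriction of $\chi_{\{v\}}-\chi_{\{u\}}$ to $E$. Otherwise let $g$ be the greedy vector. If $g=0$, stop.

**Step 2:** Put $p\leftarrow p-\rho g/(k\|g\|_\infty)$. Truncate each coordinate to $[0,1]$ and round it down to a multiple of $\rho^2/(4k^2)$.

(End)

**Lemma 6.2:** *If some minimizer $X^*$ of $F$ contains $u$ and not $v$, then Probe$(u,v)$ returns a set of excess at most $\kappa/2$.*

**Proof:** Put $\hat e(p)=\int_0^1e(\{p>\theta\})\,d\theta$. This function is convex on the cube, and greedy vectors are its subgradients. Call $p$ *good* if $p(u)-p(v)\ge1/2$ and $\hat e(p)\le\kappa/4$. At a good point, some level set with $p(v)\le\theta<p(u)$ has excess at most $\kappa/2$. So it suffices to show that Step 1 meets a good point.

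The points of the cube sorted as in Lemma 6.1 form a simplex $\Sigma$ on which $\hat e\le(k+1)\kappa$. It contains a ball of radius $1/(2(k+1))$. For $\lambda=1/(4(k+1))$, all points of $(1-\lambda)\chi_{X^*}+\lambda\Sigma$ are good. Thus some ball of radius $\rho$, with center $z$ say, consists of good points.

If $p$ is not good, then $g\cdot(p-z')>0$ for every good $z'$. Hence $g\ne0$ and $g\cdot(p-z)\ge\rho\|g\|_2\ge\rho\|g\|_\infty$. The move in Step 2 then decreases $\|p-z\|_2^2$ by at least $2\rho^2/k-\rho^2/k=\rho^2/k$. Truncation does not increase this quantity, and rounding adds at most $\rho^2/(2k)$. Its initial value is at most $k$, so a good point is met. □

**Lemma 6.3:** *Suppose that the values of $F$ are computed by a compact procedure. Then so are the minimum value and the smallest minimizer of $F$ on any interval of sets.*

**Proof:** An interval is handled by restricting $F$. For each pair, run Probe in both directions, and let the *score* of the pair be the least $F$-value returned, or $\infty$ if no set is returned. Identify the two elements of a pair of largest score. Identification with a dummy fixes an element inside or outside. Repeat until no free element is left, and output the best set ever seen, including the one that finally remains.

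If $\kappa>0$, the largest score is at least $\min F+\kappa$. By Lemma 6.2, no minimizer separates the chosen pair, so all minimizers survive the round. In the first round with $\kappa=0$, if there is one, Lemma 6.2 shows that a minimizer is seen. The output is therefore a minimizer.

An element belongs to the smallest minimizer exactly when forbidding it raises the minimum. So $k$ further runs find that set.

We store only a partition, an order, a few sets, two copies of $p$ with $O(\log n)$ bits per coordinate, and $O(1)$ numbers. Entries of $g$ are recomputed when needed, and rounding is done by binary search. □

## 7. A Cost Scaling Algorithm without Pushes

Feasibility is tested by Theorem 3.1 and Lemma 6.3, so assume that (P) is feasible. The nonnegative minimizers of $G$ form a nonempty closed set that is closed under $\wedge$. Let $p^*$ be its least element. Then $\min_vp^*(v)=0$.

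Let $\hat A$ consist of $A$ and an *exchange arc* of cost zero for every two vertices. Call $a\in\hat A$ *tight* if $\gamma_{p^*}(a)=0$.

**Lemma 7.1:** *The tight arcs, regarded as undirected, connect $V$.*

**Proof:** The vertices with $p^*(v)=0$ lie in one component. If $X$ is another component, then $G(p^*+t\chi_X)$ is affine for small $|t|$, and hence constant. Taking $t<0$ contradicts the choice of $p^*$. □

For a spanning tree $B\subseteq\hat A$, let $p_B$ be the potential with minimum value 0 and $\gamma_{p_B}=0$ on $B$. We store only $B$, and we recompute coordinates of $p_B$ along tree paths. The algorithm maintains

$$|\gamma_{p_B}(a)|\le\varepsilon\quad\text{for every tight arc }a.\tag{7.1}$$

By Lemma 7.1, any two coordinates of $p_B-p^*$ then differ by at most $n\varepsilon$. Since both potentials have minimum 0, we get $\|p_B-p^*\|_\infty\le n\varepsilon$.

**Algorithm Potential**

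**Output:** A tree $B$ with $p_B=p^*$.

**Step 0:** Let $B$ be a spanning tree of exchange arcs, and put $\varepsilon\leftarrow\max_{a\in A}|\gamma(a)|$.

**Step 1:** If $\varepsilon=0$, stop. Otherwise put $\delta\leftarrow\varepsilon/(4n^2)$, and let $q$ be the least element of

$$\Lambda=\{q\in p_B+\delta\mathbf Z^V\mid q\ge0,\ \|q-p_B\|_\infty\le n\varepsilon\}.$$

**Step 2 (Relabel):** Find the smallest minimizer $X$ of $G(q+\delta\chi_X)$ subject to $q+\delta\chi_X\in\Lambda$. If $X\ne\emptyset$, put $q\leftarrow q+\delta\chi_X$ and repeat Step 2.

**Step 3:** Replace $B$ by a spanning tree of arcs $a\in\hat A$ with $|\gamma_q(a)|\le2n\delta$. Replace $\varepsilon$ by the largest of the numbers $|\gamma_{p_B}(a)|$ $(a\in\hat A)$ that does not exceed $\varepsilon/2$. Go to Step 1.

(End)

Step 2 is the steepest descent method for L-convex functions [21]. The second assertion of the next lemma is a proximity bound of the kind proved in [15].

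**Lemma 7.2:** *Assume* (7.1). *Step 2 relabels each vertex at most $8n^3$ times and ends at the least minimizer $q^*$ of $G$ on $\Lambda$. Moreover, $\|q^*-p^*\|_\infty\le n\delta$.*

**Proof:** The count of relabelings follows from the definition of $\Lambda$.

Suppose that $q\le q^*$, as holds initially. By submodularity, $G((q+\delta\chi_X)\wedge q^*)\le G(q+\delta\chi_X)$. Since $X$ is the smallest minimizer, $q+\delta\chi_X\le q^*$. If $q\ne q^*$, let $Y$ be the set on which $q^*-q$ is largest. Lemma 3.3 gives

$$G(q+\delta\chi_Y)-G(q)\le G(q^*)-G(q^*-\delta\chi_Y)<0.$$

So Step 2 ends exactly at $q^*$.

Suppose that some coordinate of $d=q^*-p^*$ exceeds $n\delta$. Then one of the intervals $(i\delta,(i+1)\delta]$ with $0\le i<n$ contains no coordinate of $d$. Let $Y=\{d>(i+1)\delta\}$, which is nonempty. Lemma 3.3 and the optimality of $p^*$ give $G(q^*-\delta\chi_Y)\le G(q^*)$. The point $q^*-\delta\chi_Y$ lies coordinatewise between $q^*$ and $p^*$, and hence in $\Lambda$. This contradicts the choice of $q^*$.

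If a coordinate of $-d$ exceeds $n\delta$, the same argument gives a nonempty $Y$ with $q^*+\delta\chi_Y\in\Lambda$, $p^*-\delta\chi_Y\ge0$ and $G(p^*-\delta\chi_Y)\le G(p^*)$. This contradicts the choice of $p^*$. □

**Lemma 7.3:** *Algorithm Potential is correct and compact.*

**Proof:** Condition (7.1) holds after Step 0, where $p_B=0$. After Step 2 every tight arc has $|\gamma_q(a)|\le2n\delta$, so the tree in Step 3 exists by Lemma 7.1. For the new tree, any two coordinates of $p_B-q$ differ by at most $2n(n-1)\delta$. Tight arcs thus have $|\gamma_{p_B}(a)|\le2n^2\delta=\varepsilon/2$, and (7.1) holds with the new $\varepsilon$. When $\varepsilon=0$ we have $p_B=p^*$.

Each value of $\varepsilon$ is a $\{0,\pm1\}$-combination of the costs. By Lemma 2.2 there are $O(m\log(m+1))$ phases.

We store $q$ through the integer labels $(q(v)-p_B(v))/\delta$, each of $O(\log n)$ bits. A value of $G$ is obtained by sorting the vertices and accumulating the sum (3.1). These values are multiples of $1/(4n^2)$, bounded by a polynomial in $n$, $m$ and $U$. The set function in Step 2 is submodular, so Lemma 6.3 applies. □

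It remains to write out an optimal flow without storing it.

**Theorem 7.4:** *Let $f$ be given by an evaluation oracle on all subsets of $V$, with the network read-only and the output write-only. A deterministic strongly polynomial algorithm either reports that* (P) *is infeasible or writes an integral optimal flow. It uses $O(n\log(n+m)+\log U)$ bits of work space.*

**Proof:** After the feasibility test, compute the tree of $p=p^*$. Define bounds $\ell\le u$ on each arc as follows: both equal $\underline c(a)$ if $\gamma_p(a)>0$, both equal $\bar c(a)$ if $\gamma_p(a)<0$, and they are $\underline c(a)$ and $\bar c(a)$ otherwise.

Call $\varphi$ *allowed* if $\ell\le\varphi\le u$ and $\partial\varphi\in\mathrm B(f^p)$. By Theorem 3.2, allowed flows exist and are optimal. We shall raise $\ell$ while keeping the submodular function

$$F_\ell(X)=f^p(X)-\ell(\Delta^+X)+u(\Delta^-X)$$

nonnegative. By Theorem 3.1, allowed flows then continue to exist. If $F_\ell(X)=0$, every allowed flow equals $\ell$ on $\Delta^+X$ and $u$ on $\Delta^-X$.

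Maintain a chain of sets on which $F_\ell$ vanishes, initially $\{\emptyset,V\}$. Scan the arcs $a$ in input order.

(a) If $a$ leaves or enters a member of the chain, write $\ell(a)$ or $u(a)$, respectively.

Otherwise both ends of $a$ lie in $P'-P$ for consecutive members $P\subset P'$. Using Lemma 6.3, compute

$$\alpha=\min\{F_\ell(X)\mid P\subseteq X\subseteq P',\ a\in\Delta^+X\},$$

with $\alpha=\infty$ for a loop.

(b) If $\alpha\ge u(a)-\ell(a)$, raise $\ell(a)$ to $u(a)$ and write this value.

(c) Otherwise raise $\ell(a)$ by $\alpha$, write the new value, and insert a minimizing $X$ into the chain.

For any $X$ that $a$ leaves, $a$ also leaves $(X\cup P)\cap P'$. By submodularity and nonnegativity, the latter set has no larger $F_\ell$-value. So $F_\ell$ stays nonnegative, and it stays zero on the chain. Once $a$ has been scanned, every allowed flow takes the written integer value on $a$. The output is therefore an integral optimal flow.

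Finally we show how to recompute $\ell$. Store the pairs $(a_1,X_1),\dots,(a_k,X_k)$ produced by (c), in order of creation. Here $k<n$, and since the $X_i$ are nested, $O(n\log(n+m))$ bits suffice. Any other scanned arc fell under (a) exactly when it leaves or enters some $X_i$ whose arc $a_i$ was scanned before it. Hence we can recompute the bounds $\ell'$ that include only the raises made in (b).

The raises $\alpha_1,\dots,\alpha_k$ made in (c) satisfy

$$\sum_{j=1}^k[a_j\in\Delta^+X_i]\,\alpha_j=F_{\ell'}(X_i)\qquad(i=1,\dots,k).$$

The coefficient matrix is lower triangular with unit diagonal. When its rows are sorted by inclusion of the $X_i$, the ones in each column are consecutive, so it is totally unimodular. Its inverse thus has entries $0,\pm1$, and any one column of the inverse is found by substitution with $O(n)$ bits. Each $\alpha_j$ can then be accumulated as a signed sum of the values $F_{\ell'}(X_i)$. The whole procedure is compact. □

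Combining the two bounds, we obtain the following.

**Theorem 7.5:** *Consider networks with $m\le n^{O(1)}$ and integer data of $O(n\log n)$ bits, with $f$ defined on all subsets, read-only input and write-only output. Suppose that $f$ is accessed through the evaluation oracle or the minimization oracle.*

(i) *Problem* (P) *can be solved in strongly polynomial time with $O(n\log n)$ bits.*

(ii) *Every polynomial-time algorithm with success probability at least $2/3$ needs $\Omega(n\log n/\log\log n)$ bits.*

(iii) *Every algorithm with $O(n)$ bits and success probability at least $2/3$ needs $2^{n^{\Omega(1)}}$ oracle calls.*

**Proof:** Part (i) is Theorem 7.4. For (ii), take $T=\lfloor2^{(\log n)^2}\rfloor$ in Theorem 5.3. For (iii), take $T=\lfloor2^{n^\delta}\rfloor$ with a sufficiently small constant $\delta>0$. □
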